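# Tight Approximation for Fair Correlation Clustering without Singletons

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair correlation clustering asks for a low-cost clustering in which the share of every protected group is bounded in every cluster. For $\ell$ overlapping groups and smallest bound $\alpha$, Ahmadian and Negahbani gave an $O(1/(\alpha\epsilon))$-approximation in which each cluster is either fair up to a factor $1+\epsilon$ or a singleton. We ask what it costs to withdraw the exemption for singletons, and we answer up to a constant factor.

- We give an $O\big(\frac{\log \ell}{\alpha\epsilon^2}\big)$-approximation in which *every* cluster is fair up to a factor $1\pm\epsilon$. It handles lower bounds on representation as well as upper bounds.
- We prove that this ratio is optimal in all three parameters simultaneously, for all sufficiently small $\epsilon$, unless P = NP.
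- We show that a ratio independent of $\ell$ requires leaving a constant fraction of all individuals in unfair clusters on some inputs, unless P = NP.

## 1 Introduction

When a clustering determines how people are treated, one wants each cluster to contain a reasonable mix of protected groups. Chierichetti et al. [14] formalized this requirement. Bera et al. [5] extended it to individuals who belong to several groups, each with its own upper and lower bound.

In *correlation clustering* [4], every pair of points is marked similar or dissimilar, and a partition pays one unit for each mark it contradicts. Fair versions with disjoint groups, or *colors*, were introduced by Ahmadi et al. [1] and Ahmadian et al. [2]. Ahmadian and Negahbani [3] then treated $\ell$ overlapping colors with arbitrary upper bounds $\alpha_i\ge\alpha$. They round a linear program (LP) to a clustering whose cost is $O(1/(\alpha\epsilon))$ times the fair optimum. Color $i$ takes at most a $(1+\epsilon)\alpha_i$ share of each of their clusters, except that singletons are exempt.

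This exemption is substantial, for two reasons. **(1)** It may apply to everyone. On a graph with no similar pairs, isolating every point meets the guarantee at no cost. In three of the six eight-color experiments of [3], the reported cost equals that of the all-singleton clustering. **(2)** Better rounding cannot remove it. Without the exemption, the LP of [3] has gap $\Omega(n)$ on $n$ points, even with two colors (Section 3.1).

We therefore ask for the best approximation ratio when every individual must be placed in an almost fair cluster.

### 1.1 Our Result

The answer is
$$\Theta\Big(\frac{\log\ell}{\alpha\epsilon^2}\Big).$$
This is the size at which the Chernoff bound makes a random sample of a fair population almost fair.

Theorem 1 achieves this ratio. To our knowledge, it is the first nontrivial guarantee for arbitrarily overlapping colors that constrains every cluster. The algorithm repairs a color-oblivious clustering. It pools the unfair clusters, adds fair clusters until the pool is balanced, and splits the pool at random. The difficulty is to choose the added clusters so that the optimum can pay for them.

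Theorem 2, our main technical contribution, is the matching lower bound. Its core is a statement about set systems. It is NP-hard to distinguish the following two cases:

- the points can be partitioned into exactly balanced sets of constant size;
- every partition into $\epsilon$-balanced sets puts a constant fraction of the points in sets of size $\Omega(\epsilon^{-2}\log\ell)$.

The same threshold holds for closest fair clustering and fair consensus clustering (Corollary 1). Chatterjee [13, Section 7.3] asked for approximation algorithms for these problems with overlapping colors.

The hard instances have polynomially many, heavily overlapping colors, and they need $\epsilon$ below an absolute constant. We do not claim optimality for fixed $\ell$, bounded overlap, or large $\epsilon$.

### 1.2 Related Work

**Fair correlation clustering.** For disjoint colors and exact proportions, Chakraborty et al. [8] obtain ratio $O(\ell^{3.81})$, and $O(\ell^{1.6}\log^{2.81}\ell)$ for colors of equal size. They reduce the problem to *closest fair clustering*, introduced in [9], and we use the same reduction. Schwartz and Zats [20] rule out any finite ratio on general graphs. Blaha et al. [7] study parameterized complexity.

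**Discrepancy and hardness.** Repeated halving is a standard way to obtain representative subsets [18]. The closest lower bounds to ours are those of Charikar, Newman and Nikolov [12] for discrepancy and of Feige et al. [15] for the domatic number. The former concerns partitions into two parts, whereas we need linearly many. From the latter we take the starting problem and the use of its color symmetry.

Our reduction also borrows the hypergraph product of Tillich and Zémor [21]. Its analysis on small sets is in the spirit of quantum expander codes [17]. The colors are built with CountSketch hashing [10] and analyzed by the fourth moment method [6].

## 2 Problem Definition and Preliminaries

The input is a complete graph on a set $V$ of $n$ vertices, with edges partitioned into $E^+$ and $E^-$. The cost $\mathrm{corr}(\mathcal C)$ of a clustering $\mathcal C$ counts positive edges between clusters and negative edges inside clusters.

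We are also given $\ell\ge2$ colors $V_1,\dots,V_\ell\subseteq V$, which may overlap, and bounds $0\le\beta_i\le\alpha_i\le1$ with $\alpha_i>0$. Let $\alpha$ be the smallest positive number among all $\alpha_i$ and $\beta_i$. The setting of [3] has $\beta_i=0$.

**Definition 1.** A set $S$ is *$\epsilon$-fair* if
$$(1-\epsilon)\beta_i|S|\le|S\cap V_i|\le(1+\epsilon)\alpha_i|S|\qquad\text{for all } i.$$
It is *fair* if it is $0$-fair. A clustering is $\epsilon$-fair if all its clusters are. OPT is the least cost of a fair clustering.

A disjoint union of fair sets is fair. So a fair clustering exists exactly when $V$ is fair, which we assume.

Each upper bound defines an *excess function* $e(S)=|S\cap V_i|/\alpha_i-|S|$. Each positive lower bound defines an excess function $e(S)=|S|-|S\cap V_i|/\beta_i$. There are at most $2\ell$ of these functions.

**Fact 1.** Excess functions are additive and satisfy $|e(S)-e(S')|\le|S\triangle S'|/\alpha$. A set $S$ is $\epsilon$-fair if and only if $e(S)\le\epsilon|S|$ for all $e$.

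Let $\mathrm{dist}(\mathcal C,\mathcal D)$ count the pairs that are together in exactly one of two clusterings. Both dist and corr are Hamming distances, which gives the following.

**Fact 2.** $|\mathrm{corr}(\mathcal C)-\mathrm{corr}(\mathcal D)|\le\mathrm{dist}(\mathcal C,\mathcal D)\le\mathrm{corr}(\mathcal C)+\mathrm{corr}(\mathcal D)$.

## 3 The Fair Correlation Clustering Algorithm

The algorithm takes an arbitrary clustering $\mathcal D$ and makes it $\epsilon$-fair. For $\epsilon\in(0,1]$, set
$$\delta=\frac\epsilon6,\qquad L=\lceil\ln 8\ell\rceil,\qquad b=\frac1{\alpha\delta},\qquad s=\frac{1600L}{\alpha\delta^2}.$$

A cluster $D\in\mathcal D$ is *small* if $|D|\le b$, and *large* otherwise. It is *good* if it is small and fair, or large and $\delta$-fair. All other clusters are *bad*. Let $U$ be the union of the bad clusters, and let $\mathcal S$ be the family of small good clusters.

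### 3.1 An LP Formulation

We first explain why a new relaxation is needed. The LP of [3] minimizes $\sum_{E^+}x_{uv}+\sum_{E^-}(1-x_{uv})$ over $[0,1]$-valued pseudometrics satisfying
$$\sum_{v\in V_i}(1-x_{uv})\le\alpha_i\sum_{v\in V}(1-x_{uv})\qquad\text{for all }u,i.$$

Take two colors, both with upper bound $2/3$. The graph has a positive clique with $h\ge2$ vertices of each color. It also has four red vertices and one blue vertex with no positive edges. Set $x=0$ inside the clique, $x=1/2$ between the extra blue vertex and each extra red vertex, and $x=1$ elsewhere. This solution is feasible and costs $2$.

For $\epsilon<1/5$, the five extra vertices do not form an $\epsilon$-fair set. Every $\epsilon$-fair clustering therefore joins one of them to $j\ge1$ clique vertices, and pays at least $j+j(2h-j)\ge2h$. The gap is $\Omega(n)$.

Our LP decides only which small good clusters should offset the excess of $U$. For $D\in\mathcal S$, put $a_{eD}=-e(D)\ge0$ and $\bar a_{eD}=\min\{a_{eD},1/\alpha\}$. We call the following program Cover-LP:
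$$
\begin{aligned}
\min\ z\qquad\text{s.t.}\qquad &|U|+\sum_{D\in\mathcal S}|D|\,y_D\le z,\\
&e(U)\le\delta z+\sum_{D\in\mathcal S}\min\{a_{eD},\,y_D\bar a_{eD}\}\quad\text{for all }e,\\
&y\ge0 .
\end{aligned}
$$
It becomes linear when each minimum is replaced by a variable bounded above by both arguments. The variable $y_D$ represents the number of vertices by which the optimum changes $D$, so it may exceed $1$.

### 3.2 The Algorithm

**Algorithm 1: Repair$(\mathcal D,\epsilon)$**

1. If $U=\emptyset$, return $\mathcal D$.
2. Find an optimal solution $(y,z)$ of Cover-LP. Set $K=\lceil\sqrt{s/z}\,\rceil$ and $m=Kz$.
3. Select each $D\in\mathcal S$ independently with probability $\min\{1,2Ky_D\}$. Let $P_0$ be the union of $U$ and the selected clusters. Redo this step until $|P_0|\le4m$ and $e(P_0)\le2\delta m$ for all $e$.
4. Set $P=P_0$. While the *pool* $P$ is not $2\delta$-fair, add to it a smallest cluster of $\mathcal D$ outside $P$.
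5. If Step 4 added a cluster and the last one added is more than half of $P$, make $P$ a single cluster. Otherwise split $P$ using Lemma 5.
6. Return the resulting clusters, together with the clusters of $\mathcal D$ outside $P$.

Step 4 terminates because $V$ is fair.

### 3.3 The Main Result

**Theorem 1.** There is an algorithm that, given an instance and $\epsilon\in(0,1]$, runs in expected polynomial time and always returns an $\epsilon$-fair clustering of cost $O\big(\frac{\log\ell}{\alpha\epsilon^2}\big)\mathrm{OPT}$.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For every $\alpha\in\{\frac12,\frac13,\dots\}$ and every rational $\epsilon\in(0,c]$, it is NP-hard to find an $\epsilon$-fair clustering of cost at most $c\,\frac{\log\ell}{\alpha\epsilon^2}\,\mathrm{OPT}$. This holds even when all $\alpha_i=\alpha$, all $\beta_i=0$, $\ell$ is polynomial in $n$, and the positive edges form disjoint cliques.

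*Fair consensus clustering* asks for a fair clustering with minimum total distance to several given clusterings. *Closest fair clustering* is the case of one given clustering.

**Corollary 1.** Theorems 1 and 2 also hold for closest fair clustering and fair consensus clustering.

**Corollary 2.** Let all upper bounds be $1/2$.

1. Theorem 2 remains true if up to $cn$ vertices may lie in clusters that are not $\epsilon$-fair.
2. Finding an exactly fair clustering of cost at most $n^{c}\,\mathrm{OPT}$ is NP-hard.

Part 1 shows that a linear number of exempt vertices is unavoidable at the ratio of [3]. Part 2 confirms, for overlapping colors, the suspicion in [3] that some violation is necessary.

## 4 Analysis

Fix $\mathcal D$ and any fair clustering $\mathcal C^*$. Theorem 1 follows from the next statement.

**Theorem 3.** Algorithm 1 runs in expected polynomial time and returns an $\epsilon$-fair clustering $\mathcal C$ with $\mathrm{dist}(\mathcal D,\mathcal C)=O(s)\,\mathrm{dist}(\mathcal D,\mathcal C^*)$.

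We may assume $U\ne\emptyset$, since good clusters are $\delta$-fair. In particular, $z\ge1$.

### 4.1 Building the Pool

For $D\in\mathcal D$, let $D^*$ be the cluster of $\mathcal C^*$ with $|D\cap D^*|>\frac12\max\{|D|,|D^*|\}$. If there is none, let $D^*=\emptyset$. Define
$$g_D=|D\triangle D^*|,\qquad\Gamma=\sum_{D\in\mathcal D}g_D|D|.$$
We charge all costs to $\Gamma$.

**Lemma 1.**

(a) $\Gamma\le4\,\mathrm{dist}(\mathcal D,\mathcal C^*)$.

(b) Every bad cluster has $g_D\ge1$ and $|D|\le bg_D$.

(c) For every $\mathcal A\subseteq\mathcal D$ and every $e$, we have $e\big(V\setminus\bigcup_{D\in\mathcal A}D\big)\le\frac1\alpha\sum_{D\in\mathcal A}g_D$.

*Proof.* (a) A vertex in $D\cap C$, where $C\in\mathcal C^*$, lies in $|D\triangle C|$ disagreeing pairs. If $D^*\ne\emptyset$, more than $|D|/2$ vertices of $D$ lie in $g_D$ such pairs each. If $D^*=\emptyset$, every $C$ satisfies $|D\triangle C|\ge\frac12\max\{|D|,|C|\}\ge g_D/2$. In both cases the vertices of $D$ contribute at least $g_D|D|/2$. The total contribution of all vertices is $2\,\mathrm{dist}(\mathcal D,\mathcal C^*)$.

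(b) A bad cluster is not fair, so $g_D\ge1$. This settles small clusters. For a large bad cluster, some $e$ satisfies $\delta|D|<e(D)\le e(D^*)+g_D/\alpha\le g_D/\alpha$.

(c) The set $V\setminus\bigcup_{D\in\mathcal A}D^*$ is a union of clusters of $\mathcal C^*$, so it is fair. It differs from $V\setminus\bigcup_{D\in\mathcal A}D$ in at most $\sum_{D\in\mathcal A}g_D$ vertices. Apply Fact 1. ∎

**Lemma 2.** The optimum of Cover-LP satisfies $z\le\Gamma$.

*Proof.* We check that $y_D=g_D$ and $z=\Gamma$ are feasible. The first constraint holds by Lemma 1(b).

Fix $e$. Let $\mathcal A$ consist of the large good clusters and those $D\in\mathcal S$ with $g_D/\alpha<a_{eD}$. By Lemma 1(c),
$$e(U)-\sum_{D\in\mathcal S\setminus\mathcal A}a_{eD}\le\sum_{D\in\mathcal A}\frac{g_D}\alpha .$$
A large cluster has $g_D/\alpha=\delta bg_D\le\delta g_D|D|$. Hence
$$e(U)\le\delta\Gamma+\sum_{D\in\mathcal S}\min\{a_{eD},g_D/\alpha\}.$$
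Since $g_D$ is a nonnegative integer, each minimum equals $\min\{a_{eD},g_D\bar a_{eD}\}$. ∎

**Lemma 3.** Each attempt in Step 3 succeeds with probability at least $1/4$.

*Proof.* We have $\mathbb E|P_0|\le2Kz=2m$, so $|P_0|>4m$ has probability at most $1/2$.

Fix $e$ and let $\mathcal S'=\{D\in\mathcal S:2Ky_D<1\}$. Put $W=\sum_{D\in\mathcal S'}y_D\bar a_{eD}$. Let $Y$ be the sum of $\bar a_{eD}$ over the selected clusters of $\mathcal S'$. All clusters of $\mathcal S\setminus\mathcal S'$ are selected, so the LP constraint gives
$$e(P_0)\le\delta z+W-Y.$$

We have $\alpha\bar a_{eD}\le1$, and $\exp(-t)\le1-t/2$ on $[0,1]$. Therefore
$$\mathbb E\exp(-\alpha Y)\le\prod_{D\in\mathcal S'}(1-Ky_D\alpha\bar a_{eD})\le\exp(-\alpha KW).$$
By Markov's inequality, $KW-Y\le L/\alpha$ except with probability at most $1/(8\ell)$. When this holds,
$$W-Y\le\frac{KW-Y}K\le\frac{L}{\alpha K}\le\frac{\delta s}K\le\delta m,$$
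where the last step uses $K^2z\ge s$. Since $z\le m$, we get $e(P_0)\le2\delta m$. The total failure probability is at most $\frac12+\frac{2\ell}{8\ell}=\frac34$. ∎

The next lemma explains why Step 4 adds clusters in order of size. If the pool is still unfair when only big clusters remain, then $\mathcal C^*$ must also have changed big clusters.

**Lemma 4.** Suppose Step 4 adds a cluster. Let $D'$ be the last one added, and let $Q=P\setminus D'$. Then $|Q|<2m$ and $2|Q||D'|\le b\Gamma$.

*Proof.* Some $e$ has $e(Q)>2\delta|Q|$. The clusters added in Step 4 are $\delta$-fair, so
$$2\delta|Q|<e(Q)\le e(P_0)+\delta|Q|\le2\delta m+\delta|Q|.$$
This gives the first claim.

Every cluster outside $Q$ has size at least $|D'|$. Applying Lemma 1(c) to these clusters gives $2\delta|Q|<e(Q)\le\Gamma/(\alpha|D'|)$, which is the second claim. ∎

### 4.2 Splitting the Pool

**Lemma 5.** A $2\delta$-fair set can be partitioned, in expected polynomial time, into $3\delta$-fair sets of size at most $s$.

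*Proof.* Consider a $\tau$-fair set $A$ with $\tau\le1/2$ and $|A|>s$. Put $\rho=\sqrt{4L/(\alpha|A|)}\le\delta/20$. Split $A$ in two by independent fair coins. By Hoeffding's inequality, with probability at least $1-2(\ell+1)\exp(-L)\ge1/2$, both parts $A'$ satisfy
$$\big|\,2|S\cap A'|-|S|\,\big|\le\sqrt{2L|S|}\qquad\text{for }S=A,\ A\cap V_1,\dots,A\cap V_\ell .$$
Repeat until this holds.

For $x\ge\alpha|A|/2$ we have $\sqrt{2Lx}\le\rho x$. Use this with $x=|A|$, with $x=(1+\tau)\alpha_i|A|$, and, when $\beta_i>0$, with $x=|A\cap V_i|$. We obtain
$$(1-\tau)\frac{1-\rho}{1+\rho}\,\beta_i\le\frac{|A'\cap V_i|}{|A'|}\le(1+\tau)\frac{1+\rho}{1-\rho}\,\alpha_i .$$
Thus $A'$ is $(\tau+4\rho)$-fair. Also $|A'|\le\frac{1+\rho}2|A|\le\frac58|A|$.

Recurse on every part larger than $s$. Along any branch, $\rho$ grows by a factor of at least $\sqrt{8/5}$ per step and never exceeds $\delta/20$. The total increase of $\tau$ is therefore at most
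$$\frac{\delta/5}{1-\sqrt{5/8}}<\delta .$$
In particular, $\tau\le3\delta\le1/2$ throughout. ∎

*Proof of Theorem 3.* Clusters outside the pool are good, and clusters inside it are $3\delta$-fair. So the output is $\epsilon$-fair. Lemmas 3 and 5 bound the running time.

Only pairs inside $P$ change. If $P$ becomes a single cluster, then $|D'|>|Q|$. Every changed pair meets $Q$, so there are at most $|Q||P|\le2|Q||D'|\le b\Gamma$ of them.

Otherwise, either $P=P_0$ or $|P|\le2|Q|$. In both cases $|P|\le4m$. We also have
$$m\min\{m,s\}\le4sz,$$
because $m=z$ when $z\ge s$, and $m\le2\sqrt{sz}$ when $z<s$. The changed pairs are of four kinds.

- Newly joined pairs number at most $4m\min\{4m,s\}\le64sz$.
- Separated pairs in bad clusters number at most $\sum_{D\text{ bad}}|D|^2\le b\Gamma$, by Lemma 1(b).
- Separated pairs in clusters selected in Step 3 number at most $4m\min\{4m,b\}\le64sz$.
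- Separated pairs in clusters added in Step 4 number at most $|D'||P|\le b\Gamma$, by Lemma 4.

Since $b\le s$ and $z\le\Gamma$, the total is at most $130s\Gamma$. Lemma 1(a) completes the proof. ∎

### 4.3 Proof of Theorem 1

*Proof.* Compute a clustering $\mathcal D$ with the deterministic $4$-approximation for unconstrained correlation clustering [11], and run Algorithm 1 on it. Let $\mathcal C^*$ be an optimal fair clustering. By Fact 2, $\mathrm{dist}(\mathcal D,\mathcal C^*)\le5\,\mathrm{OPT}$. By Theorem 3 and Fact 2, the output costs at most $4\,\mathrm{OPT}+O(s)\,\mathrm{OPT}$. ∎

Both random steps use only first moments and exponential moments of sums of independent variables. The method of pessimistic estimators [19] therefore makes the algorithm deterministic.

## 5 Hardness

We construct points and colors for which a partition into small, nearly balanced sets must come from an almost exact cover. The construction uses two known results.

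**Fact 3 ([15]).** There is $\gamma_0\in(0,1)$ such that, given a $5$-regular graph $F$, it is NP-hard to distinguish these cases:

- **Yes:** $F$ is $3$-colorable.
- **No:** every $3$-coloring leaves at least a $\gamma_0$ fraction of the edges monochromatic.

**Fact 4 (see [16]).** For every $\mu>0$ there is $\Delta$ such that, for every perfect square $M$, one can construct in time $\mathrm{poly}(M)$ permutations $\pi_1,\dots,\pi_\Delta$ of $[M]$ with the following property. If $A,B\subseteq[M]$ have densities $p,p'$, and $x,j,j'$ are independent and uniform, then
$$\big|\Pr[\pi_j(x)\in A,\ \pi_{j'}(x)\in B]-pp'\big|\le\mu\sqrt{pp'}.$$

Fact 4 is the expander mixing lemma for powers of the Margulis–Gabber–Galil graph.

Fix the absolute constants
$$\gamma=\gamma_0/140,\qquad\eta=\gamma^2/480,\qquad\lambda=\eta^2/3.$$

### 5.1 Sparse Triple Systems

A *$d$-system* is a set $N$ of nodes with $d$ partitions $T_i$ of $N$ into triples, indexed by $i\in\mathbb Z_d$. Triples from different partitions count as distinct, even if they contain the same nodes. We call the system

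- *rainbow* if some map $N\to\mathbb Z_3$ is injective on every triple;
- *far* if, for every $Z\subseteq N$, the average of $(|t\cap Z|-1)^2$ over all triples $t$ is at least $\gamma$;
- *$r$-sparse* if, for every $Z\subseteq N$ with $|Z|\le r$, at most $\lambda d|Z|$ triples contain two or more nodes of $Z$.

**Lemma 6.** There is an absolute constant $d$ such that, given $F$ and $r$, one can build an $r$-sparse $d$-system in time $\mathrm{poly}(|F|,r)$. It is rainbow in the Yes case and far in the No case.

*Proof.* *The base system.* The nodes are $(V(F)\cup E(F))\times\mathbb Z_3$. Greedily partition $E(F)$ into nine matchings, and add the empty matching as a tenth. Each matching defines a partition of the nodes:

- each edge $uv$ of the matching gives the three triples $\{(u,i),(v,i),(uv,i)\}$, for $i\in\mathbb Z_3$;
- each remaining vertex or edge $o$ gives the triple $\{o\}\times\mathbb Z_3$.

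There are $14|E(F)|$ triples in total.

In the Yes case, extend a proper coloring $\chi$ by giving each edge the color missing from its endpoints. Then $(o,i)\mapsto i-\chi(o)$ is injective on every triple.

In the No case, take any set $Z$ of nodes. Color $u$ with $i$ if $Z\cap(\{u\}\times\mathbb Z_3)=\{(u,i)\}$, and color the remaining vertices arbitrarily. Consider a monochromatic edge $uv$. Either $Z$ fails to meet one of $\{u\}\times\mathbb Z_3$ and $\{v\}\times\mathbb Z_3$ exactly once, or it meets some $\{(u,i),(v,i),(uv,i)\}$ at least twice. Each triple accounts for at most five edges. So the average of $(|t\cap Z|-1)^2$ is at least $\gamma_0/70=2\gamma$.

*Making it sparse.* Apply Fact 4 with $\mu=\lambda/2\le\gamma/6$ and the least perfect square $M\ge r/\mu$. Replace each node $u$ by $\{u\}\times[M]$. Replace each triple $\{u,v,w\}$, with its nodes in a fixed order, by the triples
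$$\{(u,\pi_{j_1}(x)),(v,\pi_{j_2}(x)),(w,\pi_{j_3}(x))\},\qquad x\in[M],\quad j_1,j_2,j_3\in[\Delta].$$
Each base partition and each choice of $(j_1,j_2,j_3)$ give a partition of the new nodes. Thus $d=10\Delta^3$. The rainbow property is inherited.

Given a set $Z$ of new nodes, let $p_u$ be its density in $\{u\}\times[M]$. For bits $z_1,z_2,z_3$,
$$(z_1+z_2+z_3-1)^2=1-\sum_iz_i+2\sum_{i<j}z_iz_j .$$
Compare $Z$ with a random set of base nodes that contains each $u$ independently with probability $p_u$. By Fact 4, the average for $Z$ is within $6\mu$ of the expected average for this random set. In the No case it is therefore at least $2\gamma-6\mu\ge\gamma$.

Finally, suppose $|Z|\le r$, so that every $p_u\le\mu$. Take two nodes $u,v$ of a base triple. The number of copies of that triple with both corresponding nodes in $Z$ is at most
$$\Delta^3M\big(p_up_v+\mu\sqrt{p_up_v}\big)\le\mu\Delta^3M(p_u+p_v).$$
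Summing over pairs and base triples gives $2\mu d|Z|=\lambda d|Z|$. ∎

### 5.2 Items and Checks

From this system, form a $2d$-system on $N\times N$. Its triples are the *horizontal* triples $t\times\{y\}$ and the *vertical* triples $\{x\}\times t$. Sparsity and farness carry over by considering each row and each column separately. The rainbow property carries over by adding the labels of the two coordinates.

We call the triples of this product *items*, and write $X$ for the set of items. Items will be vertices of the clustering instance. The *star* of a node is the set of $2d$ items containing it. There are $3|X|/(2d)$ nodes.

A *check* is an ordered pair $(t,t')$ of triples of the original system. It contains six items: $t\times\{y\}$ for $y\in t'$, and $\{x\}\times t'$ for $x\in t$. These are the rows and columns of the grid $t\times t'$.

The check has *shift* $j$ if $t\in T_i$ and $t'\in T_{i+j}$ for some $i$. For each $j\in\mathbb Z_d$, the checks of shift $j$ partition $X$.

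For $C\subseteq X$ and a check $f$, let $w_C(f)$ be the number of horizontal items of $f$ in $C$ minus the number of vertical ones. If $C$ is a star, then $w_C=0$, since a grid point lies on one row and one column. Also $w_X=0$. Define
$$\Phi_j(C)=\sum_{f\text{ of shift }j}w_C(f)^2,\qquad\Phi(C)=\frac1d\sum_j\Phi_j(C).$$
Since $|w_C(f)|\le3$, we have $\Phi_j(C)\le3|C|$. A single item has $\Phi=1$.

In the Yes case, the stars of the nodes labeled $0$ partition $X$ into sets with $\Phi=0$. In the No case, no partition into small sets comes close to this.

**Lemma 7.** In the No case, every partition of $X$ into parts of size at most $r/3$ satisfies $\sum_C\Phi(C)\ge\eta|X|$.

*Proof.* For a node $p$, let $\theta_C(p)$ be the fraction of its star that lies in $C$. Define the *load* of an item $a$ in part $C$ as $\sum_{p\in a}\theta_C(p)$.

*Bounding $\Phi$ by loads.* A check with $h$ horizontal and $v$ vertical items in $C$ contributes $(h-v)^2\ge h+v-2hv$. Summed over all checks, $h+v$ gives $d|C|$.

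A horizontal and a vertical item share a check exactly when they share a node. In that case both the check and the node are unique. At a node $p$, the part $C$ has at most $(d\,\theta_C(p))^2$ such pairs. Hence
$$\Phi(C)\ge|C|-2d\sum_p\theta_C(p)^2=\sum_{a\in C}\big(1-\mathrm{load}(a)\big).$$
It remains to show that the average load is at most $1-\eta$.

*Few items have two heavy nodes.* Call $p$ *heavy* for $C$ if $\theta_C(p)\ge\eta$. The number of heavy nodes is at most $3|C|\le r$, and also at most $3|C|/(2d\eta)$. Call an item *crowded* if at least two of its nodes are heavy for its own part. By sparsity, the number of crowded items in $C$ is at most
$$2d\lambda\cdot\frac{3|C|}{2d\eta}=\eta|C|.$$

*Nearly complete stars miss many items.* Put $\kappa=\gamma/24$. Say that $C$ *owns* $p$ if $\theta_C(p)\ge1-\kappa$, and let $Z$ be the set of owned nodes. At most $2d\kappa|Z|\le3\kappa|X|$ items contain a node owned by a part other than their own. Any other item with two or more nodes in $Z$ is crowded.

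We have $(|a\cap Z|-1)^2\le4$ for every item $a$. By farness, the fraction of items disjoint from $Z$ is therefore at least $\gamma-4(3\kappa+\eta)$. So at least a $\gamma/2-5\eta\ge\gamma/4$ fraction of the items are both disjoint from $Z$ and not crowded.

*Adding the loads.* A crowded item has load at most $3$. Any other item has load at most $1+2\eta$, and at most $1-\kappa+2\eta$ if it is disjoint from $Z$. The average load is thus at most
$$1+4\eta-\frac{\kappa\gamma}4=1-\eta.\qquad∎$$

### 5.3 From Checks to Colors

We next turn many small imbalances into one large imbalance, using only polynomially many colors. Let $k$ be the power of two with $\log_2|X|\le k<2\log_2|X|$. For a map $\sigma:X\to\{\pm1\}$, write $\sigma(C)=\sum_{a\in C}\sigma(a)$.

**Lemma 8.** In time $\mathrm{poly}(|X|)$ one can construct a family $\Sigma$ of at most $2^{6k}$ maps $X\to\{\pm1\}$ with two properties. Each map sums to zero on $X$ and on every star. For every $C\subseteq X$,
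$$\mathrm{disc}(C):=\max_{\sigma\in\Sigma}\sigma(C)\ge\frac{\Phi(C)}{3\sqrt{1+|C|/k}}.$$

*Proof.* For each shift $j$, take a $4$-wise independent uniform family of maps $f\mapsto(h(f),\zeta(f))\in[k]\times\{\pm1\}$ on the checks of that shift. Polynomials of degree at most three over $\mathbb F_{2^k}$ give such a family of size $2^{4k}$.

For each $j$, each $(h,\zeta)$, and each $\tau\in\{\pm1\}^k$, define $\sigma$ as follows. In a check $f$ of shift $j$, the horizontal items get the value $\zeta(f)\tau_{h(f)}$, and the vertical items get its negative. This gives $d\,2^{5k}\le2^{6k}$ maps, and
$$\sigma(C)=\sum_{i=1}^k\tau_iY_i,\qquad\text{where}\quad Y_i=\sum_{f:\,h(f)=i}\zeta(f)\,w_C(f).$$
The first property follows because $w_C=0$ when $C$ is $X$ or a star.

For the second, we may assume $\Phi(C)>0$. Choose $j$ with $\Phi_j(C)\ge\Phi(C)$, and put $\nu=\Phi_j(C)/k\le3|C|/k$. For random $(h,\zeta)$, $4$-wise independence and $|w_C|\le3$ give
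$$\mathbb EY_i^2=\nu,\qquad\mathbb EY_i^4\le3\nu^2+9\nu.$$
By Hölder's inequality,
$$\mathbb E|Y_i|\ge\frac{(\mathbb EY_i^2)^{3/2}}{(\mathbb EY_i^4)^{1/2}}\ge\frac{\nu}{\sqrt{3\nu+9}}\ge\frac{\nu}{3\sqrt{1+|C|/k}}.$$
Choose $(h,\zeta)$ for which $\sum_i|Y_i|$ is at least its mean. Then choose each $\tau_i$ so that $\tau_iY_i=|Y_i|$. ∎

### 5.4 Proof of Theorem 2

*Proof.* Let $q=1/\alpha$ and $\epsilon\le\eta/9$. Carry out the construction with $r=\lceil|V(F)|/\epsilon^3\rceil$, and set
$$R=\frac{\eta^2k}{72\epsilon^2}\ge k.$$
We have $k=\Theta(\log r)$ and $\epsilon^{-2}\le r^{2/3}$. So $8d\le R\le r/3$ once $F$ is larger than an absolute constant, which we may assume.

**The instance.** The vertices are the items, together with $|X|/(2d)$ disjoint cliques of $(q-2)d$ colorless vertices each. Thus $n=q|X|/2$. Edges inside the cliques are positive, and all other edges are negative.

Each $\sigma\in\Sigma$ defines the color $\{a\in X:\sigma(a)=1\}$, with upper bound $1/q$. Every color has $|X|/2=n/q$ members, so $V$ is fair. Also $\log_2\ell\le6k$, so $\ell\le n^{12}$. The reduction takes time $\mathrm{poly}(|F|,q,1/\epsilon)$.

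**Yes case.** Partition $X$ into stars and add one clique to each star. Each resulting cluster has $qd$ vertices and exactly $d$ members of every color. Every disagreement involves an item, so
$$\mathrm{OPT}\le qd|X|.$$

**No case.** Consider any $\epsilon$-fair clustering, and write $C_X=C\cap X$. The most frequent color in $C$ has $(|C_X|+\mathrm{disc}(C_X))/2$ members. Hence
$$|C_X|+\mathrm{disc}(C_X)\le\frac{2(1+\epsilon)|C|}q.\tag{1}$$
Summing over all clusters gives $\sum_C\mathrm{disc}(C_X)\le\epsilon|X|$.

Call a cluster *big* if $|C_X|>R$. For any other cluster, Lemma 8 gives
$$\Phi(C_X)\le3\sqrt{2R/k}\;\mathrm{disc}(C_X)=\frac{\eta}{2\epsilon}\,\mathrm{disc}(C_X).$$
So the clusters that are not big have total $\Phi$ at most $\eta|X|/2$.

Now break the big clusters into single items, each with $\Phi=1$, and apply Lemma 7. It follows that at least $\eta|X|/2$ items lie in big clusters.

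Since $\mathrm{disc}\ge0$, inequality (1) gives $|C|\ge q|C_X|/4$. So at least $\eta q|X|/8$ vertices lie in clusters of size greater than $qR/4$. Each of them has at least $qR/4-qd\ge qR/8$ negative edges inside its cluster. The cost is therefore at least
$$\frac{\eta q^2R|X|}{128}.$$

The ratio between the two cases is
$$\frac{\eta qR}{128d}=\Omega\Big(\frac{qk}{\epsilon^2}\Big)=\Omega\Big(\frac{\log\ell}{\alpha\epsilon^2}\Big),$$
with an absolute hidden constant. An algorithm with a smaller approximation ratio would distinguish the cases of Fact 3. ∎

*Proof of Corollary 1.* In the hard instances, the cost of a clustering equals its distance to the clustering formed by the cliques and the single items. This gives the lower bound for both problems.

For the upper bound we use the argument of [9]: repair every input clustering and return the best result. Let $\mathcal C^*$ be an optimal fair consensus, let $\mathcal D$ be the input nearest to it, and let $\mathcal C$ be the repair of $\mathcal D$. By Theorem 3, every input $\mathcal D'$ satisfies
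$$\mathrm{dist}(\mathcal D',\mathcal C)\le\mathrm{dist}(\mathcal D',\mathcal C^*)+\mathrm{dist}(\mathcal C^*,\mathcal D)+\mathrm{dist}(\mathcal D,\mathcal C)=O(s)\,\mathrm{dist}(\mathcal D',\mathcal C^*).\qquad∎$$

*Proof of Corollary 2.* When $q=2$ we have $V=X$. Inequality (1) then says $\mathrm{disc}(C)\le\epsilon|C|$ for each $\epsilon$-fair cluster separately. So the $\epsilon$-fair clusters that are not big still have total $\Phi$ at most $\eta n/2$.

Suppose at most $\eta n/4$ vertices lie in clusters that are not $\epsilon$-fair. Break these clusters, as well as the big ones, into single items. By Lemma 7, at least $\eta n/4$ items lie in big clusters. The lower bound on the cost loses only a factor of two.

For the second part, run the reduction with $\epsilon=1/|V(F)|$. Its size is polynomial in $|F|$, and its gap is $\Omega(|V(F)|^2)=n^{\Omega(1)}$. Both parts hold after decreasing $c$ if necessary. ∎
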